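# Sure Screening with Shift-Contaminated Gaussian Features: Polynomial Rates Where Selection Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Additive disturbance of the features is a standard model for bad leverage points. We study feature screening when at least a known fraction $\alpha>0$ of the observations is clean and the rest carry arbitrary shifts that are independent of the clean data. The clean features are centered Gaussian. Their covariance is unknown, with a bounded largest eigenvalue and an inverse with bounded absolute row sums. The clean response variance and the $L_1$ norm of the coefficients are also bounded. In this model, exact variable selection needs coefficients of order $1/\log n$. We show that screening is exponentially easier. For $n^2\le p$ and $\log p\le n^a$ with $a<1$, a polynomial-time procedure keeps $n/\log n$ features and retains every coefficient above $(\log p/n)^{1/(8r)}$, up to a logarithmic factor. Here $r$ is the smallest integer with $(2r)!!/(2r+1)!!<\alpha$. Except possibly at the jump points of $r$, no procedure attains a better exponent. The optimal exponent is therefore a staircase $1/8,1/16,1/24,\ldots$, with steps at the contamination fractions $1/3,7/15,19/35,\ldots$

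*Key words and phrases:* Christoffel function, errors in variables, joint feature screening, mean-shift contamination, minimax lower bound, sure screening property.

## 1. Introduction

Feature screening reduces a very large set of features to a manageable one that still contains those that matter. Fan and Lv (2008) set the standard for such a procedure: it should keep fewer than $n$ features, allow $\log p$ to be a power of $n$, and retain coefficients as small as a negative power of $n$. Joint methods, such as those of Wang (2009) and Xu and Chen (2014), meet this standard on clean data without requiring a marginal signal.

Wang, Lai, Xu and Li (in press) asked whether the same standard can be met on contaminated data. Their hybrid denoising-screening (HDS) procedure discards observations and features together. Its identifiability results assume that noisy observations have zero density in a strip around the true regression plane, and the authors conjecture that this can be relaxed. Their simulation setup (1b) is a natural test case. There the response is generated from clean features, and some feature vectors are then recorded with an independent additive disturbance. The strip condition fails in this model. When the disturbances are small, the noisy observations cannot even be told from the clean ones.

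Existing theory does not settle this case.

- Methods for arbitrary outliers apply (Chen, Caramanis and Mannor, 2013; Gao, 2020; Liu and Novikov, 2024), but their error bounds do not vanish at a fixed contamination fraction.
- Consistency is available when only responses are contaminated. The rate is parametric for oblivious outliers (d'Orsi, Novikov and Steurer, 2021) and logarithmic for outliers that depend on the features (Diakonikolas et al., 2026).
- High-dimensional errors-in-variables methods need small errors (Rosenbaum and Tsybakov, 2010) or information on the error covariance (Loh and Wainwright, 2012).
- In one dimension, the variance of a Gaussian sample with a fixed fraction of arbitrary shifts can be estimated only at rate $1/\log n$ (Kotekal and Gao, 2025; see also Cai and Jin, 2010).

Regression coefficients depend on the covariance of the features, so the last fact suggests that polynomially small signals are out of reach.

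In this paper, we show that this is true for selection and false for screening. We work with centered Gaussian features under Conditions C1–C3 of Section 3. The law of the shifts is unrestricted apart from an atom of mass at least $\alpha$ at zero. We give a polynomial-time procedure with the sure screening property at polynomially small signals, for every $\alpha>0$. We also prove that its exponent is optimal at the conventional screening size, outside a discrete set of values of $\alpha$. To our knowledge, no polynomial signal rate was previously known for this model with unknown covariance.

Two facts drive the result. First, a shift with a large atom at zero cannot imitate Gaussian noise well, so a feature that looks normal is nearly clean. Second, observations that are shifted in many features can be down-weighted without changing the clean regression. After this denoising, only a limited number of features can look non-normal. Their coefficients may remain ambiguous, which defeats selection. A screening procedure can simply keep them.

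Several of our tools have earlier sources. Gaussian reweighting with iterated dimension reduction was used by Diakonikolas et al. (2025) to estimate a mean under shift contamination with identity covariance. Our final linear program is a version of the matrix uncertainty selector of Rosenbaum and Tsybakov (2010), with a separate tolerance for each feature. The bound on an atom in terms of moments is classical (Akhiezer, 1965). The lower bounds combine moment matching, as in Wu and Yang (2020), with the Fourier matching of Cai and Jin (2010) and Kotekal and Gao (2025). Theorems 3 and 4 adapt the univariate ideas of the last two papers. Theorems 1 and 2 are the main new results.

Section 2 describes the model and the procedure. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the supplementary material that follows.

## 2. Methodology

### 2.1 Model and Problem Setup

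We observe $n$ independent copies of $(y,\boldsymbol x)\in\mathbb R\times\mathbb R^p$, where

$$
\boldsymbol x=\boldsymbol x^\circ+\boldsymbol b,\qquad y=\boldsymbol\beta^{\mathrm T}\boldsymbol x^\circ+\varepsilon+b_0 . \tag{2.1}
$$

Here $\boldsymbol x^\circ\sim N(\boldsymbol 0,\Sigma)$, $\varepsilon\sim N(0,\sigma^2)$ and the shift $(b_0,\boldsymbol b)$ are independent. The only assumption on the law of the shift is

$$
P\{(b_0,\boldsymbol b)=\boldsymbol 0\}\ge\alpha,\qquad 0<\alpha<1. \tag{2.2}
$$

Shifts may be tiny or huge, sparse or dense, and dependent across coordinates. They need not have any moments. The contamination mechanism of setup (1b) in Wang et al. (in press) has $b_0=0$.

The parameters $\boldsymbol\beta,\Sigma,\sigma$ and the law of the shift are unknown. Write $\Theta=\Sigma^{-1}$ and $\mathcal M=\{j:\beta_j\ne0\}$. A screening procedure of size $K$ returns a set $\hat{\mathcal M}$ of at most $K$ features and succeeds if $\mathcal M\subset\hat{\mathcal M}$. Selection asks for $\hat{\mathcal M}=\mathcal M$.

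Define

$$
\alpha_r=\frac{(2r)!!}{(2r+1)!!},\qquad (\alpha_0,\alpha_1,\alpha_2,\alpha_3,\ldots)=\Big(1,\frac23,\frac8{15},\frac{16}{35},\ldots\Big).
$$

This sequence decreases to zero. Unless stated otherwise, $r\ge1$ is the integer with $\alpha_r<\alpha\le\alpha_{r-1}$. We write $Z$ for a standard normal variable and $\phi$ for its density.

### 2.2 Denoising by Reweighting and Normality Testing

For a nonnegative diagonal matrix $A$, give each observation the weight

$$
w_A(\boldsymbol x)=\exp(-\boldsymbol x^{\mathrm T}A\boldsymbol x/2),\qquad\text{and put}\qquad E_Af=\frac{E(w_Af)}{E\,w_A}.
$$

The reweighted law again has the form (2.1)–(2.2), with the same $\boldsymbol\beta$ (Lemma 1). From a batch of observations we estimate $E_Af$ by

$$
\hat E_Af=\mathrm{MoM}(w_Af)/\mathrm{MoM}(w_A),
$$

where MoM is the median of the means of $\lceil32\log p\rceil$ equal blocks.

Next we measure how far a single feature is from normality. Let $\kappa$ be an upper bound on the clean variances. Let $t_0\le1/(4r)$ be the small constant chosen in Lemma 2, and let

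$$
\mathcal H=\{z\mapsto\cos(lt_0z):1\le l\le4r\}\cup\{z\mapsto e^{-z^2/2}\}.
$$

The non-normality of feature $j$ under the weights $w_A$ is

$$
d_j(A)=\min_{0\le u\le\kappa}\ \max_{f\in\mathcal H}\big|E_Af(x_j)-Ef(\sqrt u\,Z)\big|. \tag{2.3}
$$

### 2.3 Algorithm

Let $R$ be an upper bound on $\|\boldsymbol\beta\|_1$. With constants $C_0,C_1\ge1$, set

$$
J=1+\lceil\log_{3/2}\log p\rceil,\qquad \zeta=C_0\Big(\frac1K+\frac{J\log p}{n}\Big)^{1/2},\qquad h_l=\zeta\exp\{-(3/2)^{J-l}\}.
$$

Split the sample into $J+1$ equal batches. Start from $U_1=\{1,\ldots,p\}$ and $A_0=0$.

**Step 1 (denoising).** For $l=1,\ldots,J$:

1. Put $A_l=A_{l-1}+h_l\,\mathrm{diag}(\boldsymbol 1_{U_l})$.
2. For $j\in U_l$, compute $\hat d_j$ from (2.3), using $\hat E_{A_l}$ on batch $l$ and a grid of mesh $\zeta$ for $u$.
3. Put $U_{l+1}=\{j\in U_l:\hat d_j>2\zeta\}$.

For each feature, take the last computed value of $\hat d_j$ and set $s_j=(\hat d_j+\zeta)^{1/(4r)}$.

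**Step 2 (covariance estimation).** Write $z_0=y$ and $z_k=x_k$. Let $[z]_t$ be $z$ clipped to $[-t,t]$. On the last batch, compute

$$
\hat\Gamma_{jk}=\frac{\hat E_{A_J}\{[x_j]_{1/s_j}\tanh(z_k)\}}{\hat E_{A_J}\tanh'(z_k)},\qquad 1\le j\le p,\quad 0\le k\le p .
$$

**Step 3 (joint screening).** Form the polytope

$$
\mathcal F=\Big\{\boldsymbol\gamma:\ \|\boldsymbol\gamma\|_1\le R,\ \ \Big|\hat\Gamma_{j0}-\sum_{k=1}^p\hat\Gamma_{jk}\gamma_k\Big|\le2C_1Rs_j\ \text{ for all }j\Big\}. \tag{2.4}
$$

Let $I_j=\{\gamma_j:\boldsymbol\gamma\in\mathcal F\}$ and $\omega_j=\max_{t\in I_j}|t|$. The set $\hat{\mathcal M}$ consists of the $K$ features with the largest $\omega_j$. If $\mathcal F$ is empty, return any $K$ features.

The first two steps compute weighted averages and medians, and the third solves $2p$ linear programs. The running time is polynomial in $n$ and $p$.

### 2.4 The Choice of Tuning Parameters

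The constants $t_0,C_0,C_1$ depend only on $(\alpha,\kappa)$. The number of clean observations is not needed, since $\alpha$ is only a lower bound. The conventional size $K=\lfloor n/\log n\rfloor$ makes the term $1/K$ in $\zeta$ harmless when $p\ge n$.

**Remark 1.** If the clean mean is unknown, one can use differences of disjoint pairs of observations, divided by $\sqrt2$. These satisfy (2.1)–(2.2) with $\alpha^2$ in place of $\alpha$.

## 3. Theoretical Properties

We use the following conditions, with $\kappa\ge2$, $W\ge2$ and $R\ge1$.

**C1** $\lambda_{\max}(\Sigma)\le\kappa$ and $\boldsymbol\beta^{\mathrm T}\Sigma\boldsymbol\beta+\sigma^2\le\kappa$.

**C2** $\max_j\sum_k|\Theta_{jk}|\le W$.

**C3** $\|\boldsymbol\beta\|_1\le R$.

Condition C2 is common in precision matrix estimation (Cai, Liu and Luo, 2011) and holds, for example, for autoregressive designs. Both $W$ and $R$ may grow with $n$. No marginal signal and no exact sparsity are required.

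**Theorem 1.** *For every $\alpha\in(0,1)$ and $\kappa$, there are constants $C_0,C_1,C$, depending only on $(\alpha,\kappa)$, with the following property. Assume (2.1), (2.2) and C1–C3, with $C\le K\le p$ and $n\ge C\log p\,\log\log p$. Put*

$$
\tau=CRW\Big(\frac1K+\frac{\log p\,\log\log p}{n}\Big)^{1/(8r)} .
$$

*Then, with probability at least $1-Cp^{-2}$:*

*(i) $\beta_j\in I_j$ for every $j$, and all but at most $K/2$ of the intervals $I_j$ have length at most $\tau/2$;*

*(ii) $\{j:|\beta_j|\ge\tau\}\subset\hat{\mathcal M}$.*

Part (ii) is the sure screening property when $\min_{j\in\mathcal M}|\beta_j|\ge\tau$. It holds even if most observations are contaminated. Part (i) says that all but $K/2$ coefficients can be estimated at a polynomial rate, and that the data show which ones.

The exponent $1/(8r)$ is far from the clean-data exponent $1/2$. The next theorem shows that it cannot be improved, even with clean responses, two relevant features and unlimited computation.

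**Theorem 2.** *Let $r\ge1$ be any integer with $\alpha<\alpha_{r-1}$. There are $c,C>0$, depending only on $(\alpha,r)$, with the following property. Let $n\ge3$, $3\le p\le e^n$ and $K\le\sqrt p$. For every screening procedure of size $K$, there is a model satisfying (2.1), (2.2) and C1–C3, with $b_0=0$ and $|\mathcal M|=2$, such that*

$$
\min_{j\in\mathcal M}|\beta_j|\ge\frac{c}{\sqrt{\log n}}\Big(\frac{\log p}{n}\Big)^{1/(8r)}
\qquad\text{and}\qquad P(\mathcal M\subset\hat{\mathcal M})\le2p^{-1/8}+\frac Cn .
$$

The two theorems together give the minimax boundary.

**Corollary 1.** *Fix $\kappa,W,R$ and $\alpha\in(\alpha_r,\alpha_{r-1})$. Let $p\ge n^2$, $\log p=n^{a+o(1)}$ with $0\le a<1$, and $K=\lfloor n/\log n\rfloor$. Consider all models satisfying (2.1), (2.2), C1–C3 and $\min_{j\in\mathcal M}|\beta_j|\ge n^{-\theta}$.*

- *If $\theta<(1-a)/(8r)$, the procedure of Section 2.3 succeeds with probability tending to one, uniformly over these models.*
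- *If $\theta>(1-a)/(8r)$, the worst-case success probability of every procedure of size $K$ tends to zero.*

| Contamination bound $1-\alpha$ | Screening boundary, up to powers of $\log n$ |
|---|---|
| $(0,\ 1/3)$ | $(\log p/n)^{1/8}$ |
| $(1/3,\ 7/15)$ | $(\log p/n)^{1/16}$ |
| $(7/15,\ 19/35)$ | $(\log p/n)^{1/24}$ |

The staircase has a simple source. For $\alpha_r<\alpha<\alpha_{r-1}$, a law with an atom $\alpha$ at zero can share its first $4r-1$ moments with $N(0,1)$, but not its first $4r$. A shift of scale $s$ can therefore pass for Gaussian variation until $s^{4r}$ reaches the sampling error $(\log p/n)^{1/2}$. Up to a logarithm, such a shift can cancel a coefficient of size $s$.

We now turn to selection and to small screening sizes.

**Theorem 3.** *For every $\alpha\in(0,1)$ there are $c,C>0$ with the following property. For $n\ge3$ and $2\le N<p$, there are $N$ models satisfying (2.1), (2.2) and C1–C3, with $b_0=0$, such that:*

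- *their supports are $\{1,j\}$, $j=2,\ldots,N+1$;*
- *all their nonzero coefficients are at least $c/(N\log n)$;*
- *the laws of their samples are within total variation $C/n$ of one common law.*

Taking $N=2$ shows that, at signal level $c/(2\log n)$, no selection procedure has worst-case success probability above $1/2+C/n$. Taking $N=2K$ gives the same bound for screening of size $K$ at level $c/(2K\log n)$. A screening size of a few times $|\mathcal M|$ therefore cannot in general deliver a polynomial rate. The logarithmic level is the right one for selection.

**Theorem 4.** *Assume (2.1), (2.2), C1–C3 and $\log p\le n^a$ with $a<1$. There is a polynomial-time estimator with $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le CRW/\log n$ with probability tending to one, where $C$ depends only on $(\alpha,\kappa,a)$. Thresholding it recovers $\mathcal M$ if $\min_{j\in\mathcal M}|\beta_j|>2CRW/\log n$.*

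Thus selecting coefficients of size $\delta$ needs $n\ge e^{c/\delta}$. Screening them needs only $K$ of order $\delta^{-8r}$ and $n$ of order $\delta^{-8r}\log p\,\log\log p$, for fixed $W$ and $R$.

## 4. Concluding Remarks

For Gaussian features satisfying C1–C3, sure screening at polynomially small signals survives arbitrary independent shifts of any fixed fraction of the observations. No separation between clean and noisy observations is needed. Exact selection at such signals is impossible in the same model.

The results have the following limits. The upper and lower bounds differ by logarithmic factors. At $\alpha=\alpha_r$ exactly, they only place the exponent between $1/(8r+8)$ and $1/(8r)$. For $K$ much smaller than $n/\log p$, Theorems 1 and 3 do not determine the exact power of $K$.

Normality of the clean features is used essentially. Condition C1 excludes strong common factors, including the equicorrelated design simulated by Wang et al. (in press). Our procedure differs from HDS, and we make no claim about HDS itself. The constants are not optimized, and we report no numerical study.

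## Supplementary Material

In S1–S3, $c$ and $C$ denote positive constants that depend only on $(\alpha,\kappa)$.

### S1. The Reweighted Model

Let $P_A$ be the joint law of $(\boldsymbol x^\circ,\varepsilon,b_0,\boldsymbol b)$ reweighted by $w_A(\boldsymbol x)$. Define

$$
\Sigma_A=(\Theta+A)^{-1}\preceq\Sigma,\qquad \boldsymbol b^A=\Sigma_A\Theta\boldsymbol b,\qquad b_0^A=b_0+\boldsymbol\beta^{\mathrm T}(\boldsymbol b^A-\boldsymbol b),
$$

and let $D_j(A)=E_A\min\{(b_j^A)^2,1\}$.

**Lemma 1.** *Assume (2.1), (2.2) and C1. Let $A,A'$ be nonnegative diagonal matrices.*

*(a) Under $P_A$, we have $\boldsymbol x=\boldsymbol g+\boldsymbol b^A$ and $y=\boldsymbol\beta^{\mathrm T}\boldsymbol g+\varepsilon+b_0^A$. Here $\boldsymbol g\sim N(\boldsymbol 0,\Sigma_A)$, $\varepsilon\sim N(0,\sigma^2)$ and $(b_0^A,\boldsymbol b^A)$ are independent, and the last vanishes with probability at least $\alpha$.*

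*(b) $\sum_jA_{jj}D_j(A)\le1/\alpha$.*

*(c) If $A\preceq A'\preceq\zeta I$, then $D_j(A')\le C\{D_j(A)+\zeta\}$.*

*(d) $Ew_A^2/(Ew_A)^2\le\alpha^{-2}\exp(\kappa^2\|A\|_F^2/2)$.*

*Proof.* Put $M=A^{1/2}\Sigma A^{1/2}$. By the Woodbury identity,

$$
S_A:=\Theta-\Theta\Sigma_A\Theta=A^{1/2}(I+M)^{-1}A^{1/2}.
$$

So $0\preceq S_A\preceq A$, and $S_A$ increases with $A$. Let $X=\boldsymbol b^{\mathrm T}S_A\boldsymbol b$. Completing the square gives

$$
(\boldsymbol x-\boldsymbol b)^{\mathrm T}\Theta(\boldsymbol x-\boldsymbol b)+\boldsymbol x^{\mathrm T}A\boldsymbol x=(\boldsymbol x-\boldsymbol b^A)^{\mathrm T}\Sigma_A^{-1}(\boldsymbol x-\boldsymbol b^A)+X .
$$

Hence $Ew_A=\det(I+M)^{-1/2}F_A$, where $F_A=Ee^{-X/2}\in[\alpha,1]$. Under $P_A$, the shift has density $e^{-X/2}/F_A$ with respect to its original law. Given the shift, $\boldsymbol x-\boldsymbol b^A\sim N(\boldsymbol 0,\Sigma_A)$. The noise $\varepsilon$ is unaffected. This proves (a).

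Since $xe^{-x/2}\le1$, we have $E_AX\le1/\alpha$. Also $\boldsymbol b^A=\boldsymbol b-\Sigma S_A\boldsymbol b$, so $A^{1/2}\boldsymbol b^A=(I+M)^{-1}A^{1/2}\boldsymbol b$. Therefore $(\boldsymbol b^A)^{\mathrm T}A\boldsymbol b^A\le X$, which gives (b).

For (c), let $D_j^\circ(A)=E_A\min(b_j^2,1)$. We have $\|\boldsymbol b^A-\boldsymbol b\|_2^2\le\kappa^2\zeta X$. By Minkowski's inequality,

$$
\big|D_j(A)^{1/2}-D_j^\circ(A)^{1/2}\big|\le\kappa(\zeta/\alpha)^{1/2},
$$

and the same holds for $A'$. Moreover $D_j^\circ(A')\le D_j^\circ(A)/\alpha$, because $S_{A'}\succeq S_A$ and $F_{A'}\ge\alpha F_A$. This proves (c).

For (d), use $w_A^2=w_{2A}$. If $\lambda_i$ are the eigenvalues of $M$, the ratio is at most

$$
\alpha^{-2}\prod_i\frac{1+\lambda_i}{(1+2\lambda_i)^{1/2}}\le\alpha^{-2}\prod_i(1+\lambda_i^2)^{1/2}.
$$

Finally, $\sum_i\lambda_i^2=\mathrm{tr}(\Sigma A\Sigma A)\le\kappa^2\|A\|_F^2$. ∎

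### S2. A Feature That Looks Normal Is Nearly Clean

Let $H_i$ be the Hermite polynomials, orthonormal under $N(0,1)$. They satisfy $H_{2i+1}(0)=0$ and $H_{2i}(0)^2=(2i-1)!!/(2i)!!$. By induction on $k$,

$$
\sum_{i=0}^{2k}H_i(0)^2=\sum_{i=0}^{2k+1}H_i(0)^2=\frac1{\alpha_k}. \tag{S.1}
$$

**Lemma 2.** *If $t_0$ is small enough in terms of $(\alpha,\kappa)$, then for all $A$ and $j$,*

$$
d_j(A)/2\le D_j(A)\le C\,d_j(A)^{1/(2r)} .
$$

*Proof.* Write $d=d_j(A)$, $D=D_j(A)$ and $E=E_A$. By Lemma 1(a), $x_j=\sqrt v\,Z+b$, where $v\le\kappa$, $b$ is independent of $Z$, and $P(b=0)\ge\alpha$.

For $f\in\mathcal H$, the function $t\mapsto Ef(\sqrt vZ+t)$ is even. Both it and its second derivative are bounded by one in absolute value. Taking $u=v$ in (2.3) gives $d\le2D\le2$.

For the other bound, let $q=\alpha_r\sum_{i\le2r}H_i(0)H_i$. This polynomial is even and has degree $2r$. By (S.1), $q(0)=1$ and $Eq(Z)^2=\alpha_r<\alpha$. By dominated convergence, we can fix $t_0\le\min\{1/(4r),\kappa^{-1/2}\}$ so that

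$$
Eq\big(\sin(\rho Z)/\rho\big)^2\le(\alpha+\alpha_r)/2\qquad\text{for }0<\rho\le t_0\sqrt\kappa .
$$

Let $u$ attain the minimum in (2.3), and put $\Delta=u-v$. Since $E\cos(tx_j)=e^{-vt^2/2}E\cos(tb)$,

$$
\big|E\cos(lt_0b)-e^{-\Delta l^2t_0^2/2}\big|\le e^{\kappa/2}d,\qquad 0\le l\le4r. \tag{S.2}
$$

Suppose $\Delta>0$. Put $\rho=t_0\sqrt\Delta\le1$ and $\Psi(t)=q(\sin(t_0t)/\rho)^2$. Then $\Psi(t)=\sum_{l=0}^{4r}c_l\cos(lt_0t)$ with $\sum_l|c_l|\le C\rho^{-4r}$. Because $\Psi\ge0$ and $\Psi(0)=1$, we have $E\Psi(b)\ge\alpha$. On the other hand, $E\Psi(\sqrt\Delta Z)\le(\alpha+\alpha_r)/2$. By (S.2),

$$
(\alpha-\alpha_r)/2\le C\rho^{-4r}d .
$$

So in all cases $\Delta_+\le Cd^{1/(2r)}$.

Now use the test function $e^{-z^2/2}$:

$$
(1+v)^{-1/2}E\exp\Big\{-\frac{b^2}{2(1+v)}\Big\}\ge(1+u)^{-1/2}-d\ge(1+v)^{-1/2}-\frac{\Delta_+}2-d .
$$

Since $1-e^{-b^2/(2+2v)}\ge c\min(b^2,1)$, we obtain $D\le C(\Delta_++d)\le Cd^{1/(2r)}$. ∎

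### S3. Proof of Theorem 1

Until the last step, the constants $c,C$ do not depend on $C_0$. Once $C_0$ is fixed, the lower bounds on $K$ and $n$ let us assume that $\zeta$ is below any prescribed positive constant. Since $\sum_{k\ge0}e^{-(3/2)^k}<1$, we always have $A_l\preceq\zeta I$.

*Sampling error.* Consider $n'$ independent copies of a variable with variance at most $V$. By Chebyshev's and Hoeffding's inequalities, MoM is within $C(V\log p/n')^{1/2}$ of the mean with probability at least $1-p^{-4}$ (Lugosi and Mendelson, 2019). Put

$$
B=1+(2/\alpha)^{1/2}\sum_{k\ge0}\exp\{-(3/2)^k/4\}.
$$

Suppose that $A$ and $f$ are determined by earlier batches, and that $\|A\|_F\le B$. MoM is scale equivariant, so we may apply the bound to $w_Af/Ew_A$ and $w_A/Ew_A$. By Lemma 1(d), for large $C_0$,

$$
|\hat E_Af-E_Af|\le\zeta\|f\|_\infty/2 \tag{S.3}
$$

with conditional probability at least $1-2p^{-4}$.

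*The denoising rounds.* We show by induction that $\|A_l\|_F\le B$, as long as (S.3) has held in all earlier rounds. For $l=1$, the choice of $J$ gives $h_1\sqrt p\le1$.

Suppose (S.3) holds in round $l$. The maps $u\mapsto Ef(\sqrt uZ)$, $f\in\mathcal H$, are $1/2$-Lipschitz. Hence $|\hat d_j-d_j(A_l)|\le\zeta$ for $j\in U_l$. Lemmas 1(b) and 2 give

$$
\sum_{j\in U_l}d_j(A_l)\le\frac2{\alpha h_l}. \tag{S.4}
$$

Every $j\in U_{l+1}$ has $d_j(A_l)>\zeta$, so $|U_{l+1}|\le2/(\alpha\zeta h_l)$. For $l<J$, it follows that

$$
h_{l+1}|U_{l+1}|^{1/2}\le(2/\alpha)^{1/2}\exp\{-(3/2)^{J-l-1}/4\}.
$$

Summing these increments gives $\|A_{l+1}\|_F\le B$.

The algorithm uses at most $Cp^2$ estimates. So with probability at least $1-Cp^{-2}$, (S.3) holds for all of them. We work on this event, and write $A=A_J$, $U=U_{J+1}$ and $s_*=(3\zeta)^{1/(4r)}$.

*The tolerances.* Let $l$ be the last round in which feature $j$ was tested. Then $d_j(A_l)\le s_j^{4r}$, and also $\zeta\le s_j^2$. Lemmas 2 and 1(c) give

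$$
D_j(A)\le Cs_j^2\qquad\text{for every }j. \tag{S.5}
$$

For $j\in U$ we have $s_j^{4r}\le d_j(A)+2\zeta\le3d_j(A)$. By (S.4) and $h_J=\zeta/e$,

$$
s_j\le s_*\ \ (j\notin U),\qquad\sum_{j\in U}s_j^{4r}\le\frac{6e}{\alpha\zeta}. \tag{S.6}
$$

*The covariance estimates.* In the representation of Lemma 1(a), put $g_0=\boldsymbol\beta^{\mathrm T}\boldsymbol g+\varepsilon$ and $\Gamma_{jk}=E_A(g_jg_k)$. Then $\Gamma_{j0}=(\Sigma_A\boldsymbol\beta)_j$, and every $g_k$ has variance at most $\kappa$. Gaussian integration by parts, conditionally on the shift, gives

$$
E_A\{g_j\tanh(z_k)\}=\Gamma_{jk}\,E_A\tanh'(z_k).
$$

Moreover, $E_A\tanh'(z_k)\ge\alpha E\tanh'(\sqrt\kappa Z)\ge c$. Next,

$$
\big|[x_j]_{1/s_j}-g_j\big|\le\min(|b_j^A|,2/s_j)+s_jg_j^2 .
$$

The right side has expectation at most $D_j(A)^{1/2}+2D_j(A)/s_j+\kappa s_j$, which is at most $Cs_j$ by (S.5). By (S.3), the sampling errors in the numerator and denominator of $\hat\Gamma_{jk}$ are at most $\zeta/s_j\le s_j$ and $\zeta\le s_j$. Hence, for a suitable $C_1$,

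$$
|\hat\Gamma_{jk}-\Gamma_{jk}|\le C_1s_j\qquad\text{for all }j\ge1,\ k\ge0. \tag{S.7}
$$

This bound does not depend on how heavily $z_k$ is contaminated.

*The intervals.* By (S.7) and $1+R\le2R$, we have $\boldsymbol\beta\in\mathcal F$. For the same reason, every $\boldsymbol\gamma\in\mathcal F$ satisfies $|\{\Sigma_A(\boldsymbol\gamma-\boldsymbol\beta)\}_j|\le4C_1Rs_j$. Let $\Omega$ be the entrywise absolute value of $\Sigma_A^{-1}=\Theta+A$. Then

$$
|\gamma_j-\beta_j|\le4C_1R\,(\Omega\boldsymbol s)_j .
$$

The matrix $\Omega$ is symmetric with row sums at most $2W$. So its norm on every $\ell_q$, $1\le q\le\infty$, is at most $2W$.

Split $\boldsymbol s=\boldsymbol s'+\boldsymbol s''$ into its parts outside and inside $U$. By (S.6), $\|\Omega\boldsymbol s'\|_\infty\le2Ws_*$. By Markov's inequality in $\ell_{4r}$,

$$
\#\{j:(\Omega\boldsymbol s'')_j>2Ws_*\}\le\frac{\sum_{j\in U}s_j^{4r}}{s_*^{4r}}\le\frac{2e}{\alpha\zeta^2}\le\frac K2 ,
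$$

provided $C_0^2\ge4e/\alpha$. All other intervals have length at most $32C_1RWs_*$. Choose the constant in $\tau$ so that $\tau\ge64C_1RWs_*$. This proves (i).

If $\omega_j\ge\tau$, then either $I_j$ is longer than $\tau/2$ or $|\beta_j|\ge\tau/2$. The second case covers at most $2R/\tau\le1/\zeta\le K/2$ indices. So at most $K$ features have $\omega_j\ge\tau$, and all of them are retained. Since $\omega_j\ge|\beta_j|$, (ii) follows. ∎

### S4. Proofs of Theorems 2 and 3

In this section, constants depend only on $\alpha$ and, for Theorem 2, on $r$. Put $T=(10\log n)^{1/2}$. Let $\lambda$ be the standard Cauchy density and $\gamma_\eta$ the $N(0,\eta^2)$ density. We identify densities with measures.

*A family of models.* Let $\boldsymbol v=v_1\boldsymbol e_1+v_j\boldsymbol e_j$, with $j\ge2$, $v_1,v_j>0$ and $\|\boldsymbol v\|_2$ small. Take

$$
y\sim N(0,1),\qquad\boldsymbol x^\circ=y\boldsymbol e_1+\boldsymbol g,\qquad\boldsymbol g\sim N(\boldsymbol 0,G),\qquad G=I-\boldsymbol v\boldsymbol v^{\mathrm T},
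$$

with $\boldsymbol g$ independent of $y$. This is a Gaussian linear model with $\Sigma=G+\boldsymbol e_1\boldsymbol e_1^{\mathrm T}$ and $\boldsymbol\beta=\Sigma^{-1}\boldsymbol e_1$. Its support is $\{1,j\}$, and

$$
(\beta_1,\beta_j)=\frac{(1-v_j^2,\ v_1v_j)}{2-v_1^2-2v_j^2}. \tag{S.8}
$$

For small $\|\boldsymbol v\|_2$, we have $\beta_1\ge\beta_j\ge v_1v_j/2$ and $G\succeq I/2$. Conditions C1–C3 then hold with $\kappa=W=2$ and $R=1$.

Add a shift $\boldsymbol b\sim\mu$, with $b_0=0$. An observation is equivalent to the independent pair $(y,\boldsymbol w)$, where $\boldsymbol w=\boldsymbol x-y\boldsymbol e_1\sim N(\boldsymbol 0,G)*\mu$. So it suffices to compare the laws of $\boldsymbol w$.

**Lemma 3.** *For every $\epsilon>0$, there is a real Schwartz function $\chi$ with $\int\chi=1$ and $\|\chi\|_1\le1+\epsilon$ that has the following property. Let $\boldsymbol e$ be a unit vector, and let $\nu$ be the image of $\delta_0-\chi$ under $b\mapsto(b/T)\boldsymbol e$. If $G\succeq I/2$, then $N(\boldsymbol 0,G)*\nu$ has total variation norm at most $C_\chi n^{-2}$.*

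*Proof.* Let $f_1$ be smooth and even, with $\boldsymbol 1_{[-m-1,m+1]}\le f_1\le\boldsymbol 1_{[-m-2,m+2]}$. Let $f_2=\boldsymbol 1_{[-m,m]}/(2m)$. Define $\chi$ by its Fourier transform $\hat\chi=f_1*f_2$. This transform is smooth, even, compactly supported and equal to one on $[-1,1]$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$
\|\chi\|_1\le\|f_1\|_2\|f_2\|_2\le(1+2/m)^{1/2}.
$$

Take $m$ large.

The law $N(\boldsymbol 0,G)$ has $N(\boldsymbol 0,\boldsymbol e\boldsymbol e^{\mathrm T}/2)$ as a convolution factor. So it suffices to bound $\|h\|_1$ for the univariate function with $\hat h(t)=e^{-t^2/4}\{1-\hat\chi(t/T)\}$. This transform vanishes on $[-T,T]$. Hence

$$
\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)\le C_\chi e^{-T^2/5}=C_\chi n^{-2}.\qquad ∎
$$

**Proof of Theorem 2.** Fix $\alpha<\alpha'<\alpha''<\alpha_{r-1}$.

*A discrete law that imitates the normal.* By (S.1), every polynomial $q$ of degree at most $2r-1$ satisfies $q(0)^2\le Eq(Z)^2/\alpha_{r-1}$. Let $m_0,\ldots,m_{4r-1}$ be the moments of $N(0,1)-\alpha''\delta_0$. Then the Hankel matrix $(m_{i+k})_{0\le i,k<2r}$ is positive definite.

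Extend the sequence so that all Hankel matrices are positive definite, by taking each new even moment large enough. By Hamburger's theorem, it is the moment sequence of a positive measure with infinite support (Akhiezer, 1965). The $4r$-point Gauss quadrature of that measure has positive weights and reproduces $m_0,\ldots,m_{4r-1}$.

Adding $\alpha''\delta_0$ to this quadrature gives a finitely supported probability law $\pi$. It has at least $4r$ atoms, satisfies $\pi(\{0\})\ge\alpha''$, and has the normal moments up to order $4r-1$.

*The shifts.* Take $\chi$ from Lemma 3 with $\|\chi\|_1<\alpha'/\alpha$. Define the probability density

$$
\varrho=\frac\alpha{\alpha'}|\chi|+\Big(1-\frac\alpha{\alpha'}\|\chi\|_1\Big)\lambda .
$$

Then $c\lambda\le\varrho\le C\lambda$, and $\log\varrho$ is Lipschitz. For a small constant $\eta>0$, consider the reference law

$$
\iota(db,d\xi)=\varrho(b-\eta\xi)\,\phi(\xi)\,db\,d\xi .
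$$

For $0\le k<4r$, the numbers

$$
m_k(b)=\int\xi^k\,\frac{\varrho(b-\eta\xi)}{\varrho(b)}\,\phi(\xi)\,d\xi
$$

are within $C\eta$ of $EZ^k$, uniformly in $b$. By inverting a fixed Vandermonde matrix, we can change $4r$ weights of $\pi$ by $O(\eta)$ to obtain a measure $\pi_b$ with these moments. Its weights are continuous in $b$. For small $\eta$, we have $0\le\pi_b\le2\pi$ and $\pi_b(\{0\})\ge\alpha'$. Put

$$
\tilde\mu(db,d\xi)=\varrho(b)\,db\,\pi_b(d\xi),\qquad\mu=\tilde\mu+\alpha(\delta_0-\chi)\otimes\delta_0 .
$$

Both have mass one. Since $\alpha|\chi|\le\alpha'\varrho$, the measure $\mu$ is nonnegative. It has an atom $\alpha$ at the origin.

Let $s=c_1(\log p/n)^{1/(8r)}$, with $c_1$ small. Model $j$ uses

$$
\boldsymbol v=(\eta/T)\boldsymbol e_1+s\boldsymbol e_j,\qquad\boldsymbol b=(b/T)\boldsymbol e_1+s\xi\boldsymbol e_j,\qquad(b,\xi)\sim\mu .
$$

By (S.8), both nonzero coefficients are at least $\eta s/(2T)$, as the theorem requires.

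*Comparison with a common law.* Let $Q_j$, $\tilde Q_j$ and $Q_0$ be the laws of $\boldsymbol w$ when $(b,\xi)$ has law $\mu$, $\tilde\mu$ and $\iota$, respectively. Lemma 3 gives $\mathrm{TV}(Q_j,\tilde Q_j)\le Cn^{-2}$.

Under $\iota$, we have $b=b'+\eta\xi$ with $b'\sim\varrho$ independent of $\xi\sim N(0,1)$. The shift is then $(b'/T)\boldsymbol e_1+\xi\boldsymbol v$. Thus $Q_0$ is the law of $N(\boldsymbol 0,I)+(b'/T)\boldsymbol e_1$, which does not depend on $j$.

Only coordinates $1$ and $j$ matter in comparing $\tilde Q_j$ with $Q_0$. Write $\tilde q$ and $q_0$ for their bivariate densities, and $\phi_G$ for the corresponding Gaussian density. Then

$$
(\tilde q-q_0)(w_1,w_j)=\int\phi_G(w_1-b/T,\ w_j-s\xi)\,(\tilde\mu-\iota)(db,d\xi).
$$

Expand the integrand in $s\xi$. For each $b$, the terms of order below $4r$ cancel. For the remainder we use three facts:

- $|\partial_2^{4r}\phi_G(\boldsymbol t)|\le Ce^{-0.45\|\boldsymbol t\|^2}$, because $I/2\preceq G\preceq I$;
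- $(w_j-us\xi)^2\ge0.9w_j^2-9s^2\xi^2$ for $0\le u\le1$;
- $\tilde\mu+\iota\le\varrho(b)\,db\,\{2\pi(d\xi)+e^{C|\xi|}\phi(\xi)\,d\xi\}$.

Put $\varrho_T(t)=T\varrho(Tt)$. For $s\le1/4$, these facts give

$$
|\tilde q-q_0|\le Cs^{4r}e^{-0.4w_j^2}\Lambda(w_1),\qquad\Lambda(w)=\int e^{-0.45(w-t)^2}\varrho_T(t)\,dt .
$$

Now $\varrho_T(t)$ is of order $T/(1+T^2t^2)$. Splitting the integral at $|t|=|w|/20$ for $|w|\ge1$, and using $\Lambda\le1$ otherwise, gives

$$
\Lambda(w)\le C\Big\{e^{-0.4w^2}+\frac1{T(1+w^2)}\Big\}.
$$

Also $q_0=(\phi*\varrho_T)(w_1)\,\phi(w_j)$. Restricting the convolution to $|t|\le1$, or to $|t-w|\le1$, gives

$$
(\phi*\varrho_T)(w)\ge c\max\Big\{e^{-0.6w^2},\ \frac1{T(1+w^2)}\Big\}.
$$

Therefore

$$
\int\frac{(\tilde q-q_0)^2}{q_0}\le Cs^{8r}\le\frac{\log p}{4n},
$$

where the last step holds for small $c_1$.

*Conclusion.* The likelihood ratio of $n$ observations under $\tilde Q_j$ against $Q_0$ has second moment at most $p^{1/4}$. Let $P_j$ and $P_0$ denote probabilities for the sample under $Q_j$ and $Q_0$. By the Cauchy–Schwarz inequality,

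$$
P_j(j\in\hat{\mathcal M})\le p^{1/8}P_0(j\in\hat{\mathcal M})^{1/2}+C/n .
$$

Some $j\ge2$ has $P_0(j\in\hat{\mathcal M})\le K/(p-1)\le2p^{-1/2}$. That model proves the theorem. ∎

**Proof of Theorem 3.** For $2\le j\le N+1$, put $\boldsymbol u_j=(\boldsymbol e_1+\boldsymbol e_j)/\sqrt2$. For a signed measure $\nu$ on $\mathbb R$, let $\nu^{(j)}$ be its image under $b\mapsto(b/T)\boldsymbol u_j$. Let $\eta^2=c_2/N$ with $c_2$ small, and define

$$
\mu_0=\alpha\delta_0+\frac{1-\alpha}N\sum_{k=2}^{N+1}\lambda^{(k)},\qquad
\mu_j=\mu_0*\gamma_\eta^{(j)}+\alpha\{(\delta_0-\chi)*(\delta_0-\gamma_\eta)\}^{(j)} .
$$

The measure $\mu_j$ has mass one, and

$$
\mu_j\ge\alpha\delta_0+\Big\{\alpha(\chi*\gamma_\eta-\chi)+\frac{1-\alpha}N\lambda*\gamma_\eta\Big\}^{(j)} .
$$

For $t\le1$ we have $c\lambda\le\lambda*\gamma_t\le C\lambda$. Since $|\chi''|\le C\lambda$, the heat equation gives $|\chi*\gamma_\eta-\chi|\le C\eta^2\lambda$. So the expression in braces is nonnegative for small $c_2$. Thus $\mu_j$ is a probability law satisfying (2.2).

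Model $j$ uses $\mu_j$ and $\boldsymbol v=(\eta/T)\boldsymbol u_j$. By (S.8), its nonzero coefficients are at least $\eta^2/(4T^2)=c/(N\log n)$. We have $N(\boldsymbol 0,G)*\gamma_\eta^{(j)}=N(\boldsymbol 0,I)$. By Lemma 3, the law of $\boldsymbol w$ is therefore within $Cn^{-2}$ of $N(\boldsymbol 0,I)*\mu_0$, for every $j$. Passing to $n$ observations completes the proof. ∎

### S5. Proof of Theorem 4

Let $z$ be any of the variables $z_j\pm z_k$, $0\le j,k\le p$. Then $z=\sqrt vZ+b$, where $v\le4\kappa$, $b$ is independent of $Z$, and $P(b=0)\ge\alpha$. Put

$$
\delta=4\{\log(np)/n\}^{1/2},\qquad m=\lceil2/\alpha\rceil,\qquad t_l=\frac lm\Big\{\frac{\log(1/\delta)}{4\kappa}\Big\}^{1/2},\quad1\le l<m .
$$

Let $\psi(t)=E\cos(tb)$, and let $\hat\varphi(t)$ be the sample mean of $\cos(tz)$.

The Fejér kernel $\sum_{|l|<m}(1-|l|/m)\cos(lx)$ is nonnegative and equals $m$ at zero. Evaluating it at $x=t_1b$ and taking expectations gives

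$$
\max_{1\le l<m}\psi(t_l)\ge\frac{\alpha m-1}{m-1}\ge\frac\alpha2 .
$$

By Hoeffding's inequality, with probability tending to one, $|\hat\varphi(t_l)-e^{-vt_l^2/2}\psi(t_l)|\le\delta$ for all $l$ and all choices of $z$. Also $e^{-vt_l^2/2}\ge\sqrt\delta$. So for large $n$, the quantity $e^{vt_l^2/2}|\hat\varphi(t_l)|$ is at most $2$ for every $l$ and at least $\alpha/4$ for some $l$. Hence

$$
\hat v=\min_l\{-2t_l^{-2}\log|\hat\varphi(t_l)|\}
$$

satisfies $|\hat v-v|\le C/\log(1/\delta)\le C/\log n$.

Polarization now gives estimates $\hat\Sigma$ of $\Sigma$ and $\hat{\boldsymbol c}$ of $\Sigma\boldsymbol\beta$ with entrywise error at most $\epsilon_n=C/\log n$. By linear programming, find $\hat{\boldsymbol\beta}$ with $\|\hat{\boldsymbol\beta}\|_1\le R$ and $\|\hat{\boldsymbol c}-\hat\Sigma\hat{\boldsymbol\beta}\|_\infty\le2R\epsilon_n$. The true $\boldsymbol\beta$ is feasible, so such a vector exists. Then $\|\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|_\infty\le4R\epsilon_n$, and C2 gives $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le4RW\epsilon_n$. ∎

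## References

Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd.

Cai, T. T. and J. Jin (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *The Annals of Statistics 38*, 100–145.

Cai, T. T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association 106*, 594–607.

Chen, Y., C. Caramanis, and S. Mannor (2013). Robust high dimensional sparse regression and matching pursuit. arXiv:1301.2725.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., G. Iakovidis, D. M. Kane, and T. Pittas (2025). Efficient multivariate robust mean estimation under mean-shift contamination. *International Conference on Machine Learning*.

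d'Orsi, T., G. Novikov, and D. Steurer (2021). Consistent regression when oblivious outliers overwhelm. *International Conference on Machine Learning*. arXiv:2009.14774.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B 70*, 849–911.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli 26*, 1139–1170.

Kotekal, S. and C. Gao (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Transactions on Information Theory 71*.

Liu, C.-H. and G. Novikov (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *The Annals of Statistics 40*, 1637–1664.

Lugosi, G. and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics 19*, 1145–1190.

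Rosenbaum, M. and A. B. Tsybakov (2010). Sparse recovery under matrix uncertainty. *The Annals of Statistics 38*, 2620–2651.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association 104*, 1512–1524.

Wang, L., P. Lai, C. Xu, and X. Li (in press). Hybrid denoising-screening for high-dimensional contaminated data. *Statistica Sinica*. doi:10.5705/ss.202024.0248.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics 48*, 1981–2007.

Xu, C. and J. Chen (2014). The sparse MLE for ultrahigh-dimensional feature screening. *Journal of the American Statistical Association 109*, 1257–1269.
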